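\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\def\R{{\mathbb R}}\def\C{{\mathbb C}}\def\g{{\mathfrak g}}
\def\cB{{\mathcal B}}\def\cG{{\mathcal G}}\def\cJ{{\mathcal J}}
\def\cM{{\mathcal M}}\def\cN{{\mathcal N}}\def\cS{{\mathcal S}}
\def\cV{{\mathcal V}}\def\cZ{{\mathcal Z}}
\def\Id{\operatorname{Id}}\def\ad{\operatorname{ad}}
\def\Ran{\operatorname{Ran}}\def\ev{\operatorname{ev}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{notations}{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf Exact Optimality Of Gramian Steering\\ For Analytic Control-Affine Systems}
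\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalman's Gramian formula, evaluated along the controlled trajectory, steers nonlinear systems but generally misses the minimum energy. In this article, we determine when it loses nothing. For a real-analytic, strongly accessible control-affine system, we prove that the formula yields every nonsingular minimum-energy control, for every time-varying weight in the energy, if and only if the flow-conjugate system is left-invariant and horizontal on a Carnot group, written in the group's canonical affine chart. Linear systems are the case of step one, and every step occurs. The same condition is equivalent to the coincidence of the symmetric-Gramian and mixed-Gramian synthesis maps of Tamekue, Yu and Ching. One weight does not force this structure in general. It does, up to a rotation of the inputs, for autonomous driftless systems of corank at most one with at least two inputs, when all initial states are considered. Finally, near an equiregular point of an analytic autonomous driftless system, suitable coordinates make the formula asymptotically optimal in an open dense set of directions.
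\end{abstract}

\section{Introduction}\label{s:intro}

For linear time-varying systems, a single matrix solves two problems. The inverse of the controllability Gramian produces a control that reaches the target, and that control has the least energy~\cite{kalman}. A common way to carry linear formulas over to nonlinear dynamics is to freeze the coefficients along a trajectory, solve the linear problem, and seek a fixed point~\cite{cimen}. The outcome is usually suboptimal, and its cost depends on how the system was written~\cite{topputo}.

Tamekue and Ching~\cite{tc} developed such a synthesis for
\begin{equation}\tag{$\Sigma$}\label{eq:sys}
\dot x=N_t(x)+B_t(x)u,\qquad x(t_0)=x^0,
\end{equation}
with $x\in\R^d$, $u\in\R^k$ and $t\in[t_0,T]$. Their steering map $\cS$ uses a symmetric trajectory-dependent Gramian. Tamekue, Yu and Ching~\cite{tyc} then derived from the Lagrange multiplier rule a second map $\cZ$, which uses a non-symmetric \emph{mixed} Gramian. A local minimizer is a fixed point of $\cS$ exactly when it satisfies an orthogonality condition, under the invertibility hypotheses of~\cite[Theorem~3.13]{tc}. This test requires knowing the minimizer. To our knowledge, it has been verified for all targets only in the linear case~\cite[Section~IV]{tyc}. Yet the two energies differ by less than four percent in the six transfers of~\cite{tyc}, and a unicycle transfer in~\cite{toolbox} gives $1.80416$ against $1.80392$.

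This leads us to ask: \emph{for which nonlinear systems is the symmetric Gramian formula exactly optimal?} The answer is a family that extends Brockett's nonholonomic integrator~\cite{brockett} to every step. For a stratified Lie algebra $\R^d=\g_1\oplus\dots\oplus\g_s$, it reads
\begin{equation}\label{eq:rec}
\dot z_1=b(t)u,\qquad
\dot z_m=\frac1{m-1}\sum_{j=1}^{m-1}[z_j,\dot z_{m-j}]_\g ,
\end{equation}
where $2\le m\le s$ and $z$ is the state transported by the flow of the drift. We call these \emph{Carnot systems}.

For analytic, strongly accessible systems, our contributions are: (i) a proof that $\cS=\cZ$ for Carnot systems; (ii) the converse, which holds already if the formula yields the nonsingular minimizers for all time-varying weights; (iii) a converse from one weight for autonomous driftless systems satisfying a bracket condition, and a time-dependent example where one weight is not enough; and (iv) coordinates near equiregular points of autonomous driftless systems in which the formula is asymptotically optimal in generic directions.

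Several ingredients are known. The chart behind~\eqref{eq:rec} is Scheuneman's affine structure for a nonsingular derivation~\cite{scheuneman}. It is also the Dynkin-operator bijection between a graded group and its Lie algebra~\cite{egp}. Le Donne and Paddeu~\cite{ldp} pair the dilation field, written in a right-invariant frame, with the covector of a normal curve to bound its growth, and (i) rests on the same symmetry. Equivalence to linear systems, on $\R^d$ or on Lie groups, is characterized by bracket conditions in~\cite{krener,jouan}. Our main point is (ii), where no symmetry, nilpotency or finite-dimensional Lie algebra is assumed. All three are deduced from optimality. In (iii) we solve algebraically for a map between covectors, as is done for projectively equivalent metrics in~\cite{jmz}.

Section~\ref{s:ass} fixes the setting, and Section~\ref{s:carnot} computes the Gramians of Carnot systems. Section~\ref{s:main} contains the main results, which Section~\ref{s:ex} applies to examples. Section~\ref{s:concl} states what remains open. The longer proofs are in the Appendix.

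\section{Standing assumptions and Gramian synthesis}\label{s:ass}

Fix $I:=[t_0,T]$, $\tau\in\{t_0,T\}$, a connected open state space $\Omega\subset\R^d$, and $x^0\in\Omega$.

\begin{assumption}\label{a:an}
The maps $(t,x)\mapsto N_t(x),B_t(x)$ are real analytic near $I\times\Omega$. For $s,t\in I$, the flow $\Phi_{s,t}$ of $N_t$ from time $s$ to time $t$ is a diffeomorphism of $\Omega$.
\end{assumption}

The variable $z:=\Phi_{t,\tau}(x)$ obeys the \emph{flow-conjugate system}
\begin{equation}\label{eq:z}
\dot z=X_t(z)u,\qquad X_t(z):=D\Phi_{t,\tau}(x)B_t(x),
\end{equation}
with $z(t_0)=z^0:=\Phi_{t_0,\tau}(x^0)$. Let $\cV$ be the real span of the vector fields $X_te_j$, for $t\in I$ and $1\le j\le k$.

\begin{assumption}[Strong accessibility]\label{a:rank}
The Lie algebra generated by $\cV$ spans $\R^d$ at $z^0$.
\end{assumption}

Both assumptions are in force throughout. We refer to the second as the rank condition.

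\begin{notations}
For vector fields, $[V,V']:=DV'\,V-DV\,V'$ and $Vf:=Df\,V$. Thus $V\mathrm{id}=V$, where $\mathrm{id}(z)=z$. Controls lie in $L^2(I;\R^k)$, with norm $\|\cdot\|$. A control is \emph{admissible} if the solution $z_u$ of~\eqref{eq:z} exists in $\Omega$ on all of $I$. We write $M_u(t,s)$ for the transition matrix of~\eqref{eq:z} linearized along $z_u$. For a subinterval $J\subset I$, $L^\infty(J)$ denotes the bounded controls supported in $J$.
\end{notations}

For a target $x^1$, set $y:=\Phi_{T,\tau}(x^1)-z^0$. Following~\cite{tyc}, let
\[
\begin{gathered}
L_uv:=\int_IX_t(z_u(t))v(t)\,dt,\\
F(u):=L_uu-y=z_u(T)-z^0-y,\\
DF(u)v=\int_IM_u(T,t)X_t(z_u(t))v(t)\,dt.
\end{gathered}
\]
The representation, endpoint and mixed Gramians are
\[
\cN:=L_uL_u^*,\quad \cM:=DF(u)DF(u)^*,\quad \cG:=L_uDF(u)^*.
\]
Wherever the inverses exist, the synthesis maps are
\[
\cS(u):=L_u^*\cN(u)^{-1}y,\qquad \cZ(u):=DF(u)^*\cG(u)^{-1}y.
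\]
The Cauchy--Schwarz inequality in $\bigwedge^dL^2$ gives
\begin{equation}\label{eq:cs}
(\det\cG(u))^2\le\det\cM(u)\det\cN(u).
\end{equation}
Both sides vanish if $\cM(u)$ or $\cN(u)$ is singular. Otherwise, equality holds iff $\Ran L_u^*=\Ran DF(u)^*$.

A \emph{weight} is a measurable family $R(t)$ of symmetric positive definite $k\times k$ matrices with $R$ and $R^{-1}$ bounded. It defines
\[
\cJ_R(u):=\tfrac12\langle Ru,u\rangle,\quad
\cS_R(u):=R^{-1}L_u^*(L_uR^{-1}L_u^*)^{-1}y.
\]
These are the usual energy and the map $\cS$ after the change of input $u\mapsto R^{1/2}u$. For a controllable linear system, $\cS_R$ returns the minimizer of $\cJ_R$ for every weight.

\begin{definition}\label{d:exact}
Given a weight $R$, an admissible control $u$ is

(1) \emph{regular} if $\cM(u)$ is invertible;

(2) a \emph{minimizer} if it minimizes $\cJ_R$ among the admissible controls with the same endpoint;

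(3) a \emph{normal extremal} if $Ru\in\Ran DF(u)^*$;

(4) a \emph{Gramian control} if $\cN(u)$ is invertible and $Ru\in\Ran L_u^*$, that is, if $u=\cS_R(u)$ for the target that $u$ reaches.

The system is \emph{$R$-exact at $x^0$} if every regular minimizer is a Gramian control.
\end{definition}

Regular minimizers are normal extremals by the multiplier rule. Fix $\rho>0$ so small that the controls in $\cB:=\{\|u\|\le\rho\}$ keep $z_u$ in a compact ball of $\Omega$ on which the rank condition holds. On $\cB$, the maps $u\mapsto z_u,M_u$ are Lipschitz for the uniform norm, and they are analytic along segments. Set
\[
\cB(J):=\{u\in L^\infty(J):\|u\|<\rho\}.
\]

\begin{lemma}\label{l:small}
Let $P_u$ denote either $L_u$ or $DF(u)$. There is $r>0$ such that, for $p\in\R^d$ with $|p|<r$ and measurable symmetric $W$ with $0\preceq W(t)\preceq2\Id$, the equation
\begin{equation}\label{eq:W}
u=WP_u^*p
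\end{equation}
has a unique solution in $\cB$, continuous in $W\in L^\infty$. If $P_u=DF(u)$ and $W=R^{-1}$ for a weight $R$, this solution is a minimizer for $R$.
\end{lemma}

\begin{lemma}\label{l:onto}
For every subinterval $J$, there is $u\in\cB(J)$ such that both $L_u$ and $DF(u)$ map $L^\infty(J)$ onto $\R^d$.
\end{lemma}

\noindent Both lemmas adapt standard arguments; see Appendix~\ref{p:prelim}.

\section{Carnot systems and their Gramians}\label{s:carnot}

A \emph{stratification} of $\R^d$ consists of a Lie bracket $[z,w]_\g=\ad_zw$ and a splitting $\R^d=\g_1\oplus\dots\oplus\g_s$ with $[\g_1,\g_m]_\g=\g_{m+1}$, where $\g_s\ne0$ and $\g_{s+1}:=0$. The integer $s$ is the \emph{step}. Let $\g':=\g_2\oplus\dots\oplus\g_s$ be the derived algebra, and let $\Delta$ be the derivation equal to $m\Id$ on $\g_m$. Define
\[
K(z):=\Delta-\ad_z,\qquad c(q):=\sum_{n\ge1}\frac1{n!}\ad_q^{\,n-1}\Delta q.
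\]
The $m$th component of $c(q)$ is $mq_m$ plus a polynomial in $q_1,\dots,q_{m-1}$, so $c$ is a polynomial diffeomorphism. From $\ad_q\Delta-\Delta\ad_q=-\ad_{\Delta q}$ we obtain
\begin{equation}\label{eq:conj}
K(c(q))=e^{\ad_q}\,\Delta\,e^{-\ad_q}.
\end{equation}
Hence each $K(z)$ is a derivation conjugate to $\Delta$, and $K(z)-\Id$ is invertible on $\g'$. For $v\in\g_1$, there is thus a unique polynomial vector field $Y_v$ with
\begin{equation}\label{eq:Y}
K(z)Y_v(z)=Y_v(z),\qquad Y_v(z)-v\in\g',
\end{equation}
namely $Y_v(c(q))=e^{\ad_q}v$.

\begin{definition}
We call~\eqref{eq:sys} a \emph{Carnot system} if there are a stratification of $\R^d$ and linear maps $b(t):\R^k\to\g_1$ such that $X_t(z)u=Y_{b(t)u}(z)$ on $I\times\Omega\times\R^k$.
\end{definition}

Writing~\eqref{eq:Y} layer by layer gives~\eqref{eq:rec}. Step one means that $X_t$ does not depend on $z$, as for linear systems.

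\begin{remark}\label{r:group}
Let $G$ be the simply connected group of the stratified algebra, with dilations $\delta_\epsilon$. For $g=\exp q$, the formula for the differential of $\exp$ gives
\[
\hat c(g):=\partial_\epsilon\big|_{\epsilon=1}(\delta_\epsilon g)g^{-1}=c(q).
\]
Since $\hat c(gh)=\hat c(g)+\operatorname{Ad}_g\hat c(h)$, the chart $\hat c$ sends the left-invariant field generated by $v\in\g_1$ to $Y_v$, and it makes left translations affine. So~\eqref{eq:rec} is $\dot g=g\,b(t)u$ in this chart.
\end{remark}

Introduce the affine vector fields
\[
U_\xi(z):=K(z)\xi,\quad E_q(z):=K(z)(z-q)=K(q)(z-q).
\]

\begin{proposition}\label{p:gram}
One has $[U_\xi,Y_v]=0$ and $[E_q,Y_v]=-Y_v$. For a Carnot system and any admissible $u$, with $K:=K(z_u(T))$,
\begin{equation}\label{eq:factor}
DF(u)=KL_u,\quad \cG=\cN K^\top,\quad \cM=K\cN K^\top .
\end{equation}
\end{proposition}

\begin{proof}
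Let $Y:=Y_v$ and $w:=K(z)\xi$. Differentiating~\eqref{eq:Y} gives $(K(z)-\Id)\,DY\,w=[w,Y]_\g$. Since $K(z)$ is a derivation that fixes $Y$, also $(K(z)-\Id)[\xi,Y]_\g=[w,Y]_\g$. Both $DY\,w$ and $[\xi,Y]_\g$ lie in $\g'$, so
\begin{equation}\label{eq:comm}
DY(z)\,K(z)\xi=[\xi,Y(z)]_\g .
\end{equation}
This says $[U_\xi,Y]=0$. Taking $\xi=z-q$ gives
\[
[E_q,Y]=\ad_{z-q}Y-K(q)Y=-K(z)Y=-Y.
\]
Along a trajectory, $\frac{d}{dt}K(z_u)\xi=[\xi,\dot z_u]_\g$. By~\eqref{eq:comm}, $K(z_u(t))$ therefore solves the linearized equation, and $M_u(T,t)=K\,K(z_u(t))^{-1}$. Now~\eqref{eq:Y} gives $M_u(T,t)X_t(z_u(t))=KX_t(z_u(t))$, which proves~\eqref{eq:factor}.
\end{proof}

In particular, the three Gramians are invertible together, and $\det\cG=\det\cN\prod_mm^{\dim\g_m}$. The factor $\Id+A_{u,\tau}=\cG^\top\cN^{-1}$, whose invertibility is a hypothesis in~\cite{tyc}, has spectrum $\{1,\dots,s\}$ at every regular control.

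\section{Main Results: exactness of the Gramian formula}\label{s:main}

The converse of Proposition~\ref{p:gram} passes through the following identity at a point $z^*$, for some invertible matrix $K_*$:
\begin{equation}\label{eq:word}
\begin{gathered}
{}[V_1,[V_2,\dots[V_{m-1},V_m]\dots]](z^*)\\
=K_*\,(V_1V_2\cdots V_m\,\mathrm{id})(z^*)
\end{gathered}
\end{equation}
for all $m\ge1$ and all $V_1,\dots,V_m\in\cV$.

\begin{lemma}\label{l:word}
If equality holds in~\eqref{eq:cs} on $\cB(J)$ for some subinterval $J$, then~\eqref{eq:word} holds at a point $z^*$ where the rank condition is satisfied.
\end{lemma}

\noindent The proof is in Appendix~\ref{p:word}. The next lemma extracts a grading from~\eqref{eq:word}.

\begin{lemma}\label{l:dynkin}
Let $\cV$ be any vector space of analytic vector fields on a connected open subset of $\R^d$. If $\cV$ satisfies the rank condition and~\eqref{eq:word} at $z^*$, then $\cV=\{Y_v:v\in\g_1\}$ for some stratification of $\R^d$.
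\end{lemma}

\begin{proof}
Let $\mathfrak f=\bigoplus_m\mathfrak f_m$ be the free Lie algebra on $\cV$, inside $\mathcal T:=\bigoplus_{m\ge1}\cV^{\otimes m}$. Elements of $\mathcal T$ act as differential operators, and those of $\mathfrak f$ as vector fields. Put $\ev(w):=(w\,\mathrm{id})(z^*)$. Let $\vartheta:\mathcal T\to\mathfrak f$ replace each word by its right-nested bracket. Then~\eqref{eq:word} reads
\[
\ev\circ\,\vartheta=K_*\ev .
\]
We use the Dynkin--Specht--Wever identities~\cite[Chapter~1]{reutenauer}: $\vartheta=m\Id$ on $\mathfrak f_m$, and $\vartheta(Qw)=[Q,\vartheta w]$ for $Q\in\mathfrak f$, $w\in\mathcal T$.

\emph{Step 1: the Lie algebra.} Let $\mathfrak h:=\mathfrak f\cap\ker\ev$. The space $\ev(\mathfrak f_m)$ lies in the eigenspace of $K_*$ for the eigenvalue $m$. Eigenspaces are independent, so $\mathfrak h$ is graded. If $P\in\mathfrak h$ and $Q\in\mathfrak f_m$, then
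\[
m\ev([P,Q])=\ev(\vartheta(PQ))=K_*\ev(PQ)=0,
\]
because the field $P$ vanishes at $z^*$. So $\mathfrak h$ is an ideal. The quotient $\mathfrak f/\mathfrak h$ is graded and generated in degree one. By the rank condition, $K_*^{-1}\ev$ identifies it with $\R^d$, which is thereby stratified. Under this identification, $\ev(w)$ is the class of $\vartheta w$.

\emph{Step 2: the chart.} Let $Q$ be a small element of a fixed complement of $\mathfrak h$ in $\mathfrak f$, with class $q$ and time-one flow $e^Q$. Let $V\in\cV$ have class $v\in\g_1$. The Lie series converge by analyticity and give
\[
\begin{gathered}
e^Q(z^*)=z^*+\sum_{n\ge1}\frac{\ev(Q^n)}{n!}=z^*+c(q),\\
V(e^Q(z^*))=\sum_{n\ge0}\frac{\ev(Q^nV)}{n!}=e^{\ad_q}v.
\end{gathered}
\]
Thus $V(z)=Y_v(z-z^*)$ near $z^*$, and hence everywhere.

\emph{Step 3: the origin.} By~\eqref{eq:conj}, $K(-z^*)=\alpha\Delta\alpha^{-1}$ for an inner automorphism $\alpha$. This is the grading derivation of the layers $\alpha\g_m$. Moreover, $K(z-z^*)=K(-z^*)-\ad_z$ and $\alpha v-v\in\g'$. By~\eqref{eq:Y}, $V$ is the field $Y_{\alpha v}$ of this new stratification.
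\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Main Theorem]\label{t:main}
Under Assumptions~\ref{a:an} and~\ref{a:rank}, the following are equivalent.

(a) For every weight $R$, \eqref{eq:sys} is $R$-exact at $x^0$.

(b) For every weight $R$, every regular Gramian control is a normal extremal.

(c) For every target, $\cS$ and $\cZ$ have the same domain and agree on it.

(d) Equality holds in~\eqref{eq:cs} for every admissible control.

(e) System~\eqref{eq:sys} is a Carnot system.
\end{theorem}

\begin{remark}
Conditions (a)--(d) involve one initial state, whereas (e) holds on all of $\Omega$. For a Carnot system, the Gramian controls are exactly the regular normal extremals, and these need not all be minimizers. If a target has a regular minimizer for $R=\Id$, its minimum energy is the least value of $\frac12y^\top\cN(u)^{-1}y$ over the fixed points of $\cS$. We make no claim about convergence of the Picard iteration.
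\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Assume (e). By~\eqref{eq:factor}, $\Ran DF(u)^*=\Ran L_u^*$ and the Gramians are invertible together. This gives (a), (b) and (d). It also gives (c), because
\[
\cZ(u)=L_u^*K^\top(\cN K^\top)^{-1}y=\cS(u).
\]
If (c) holds and $\cN(u)$ is invertible, the two ranges agree, since $y$ runs through an open set. So (c) implies (d). Lemmas~\ref{l:word} and~\ref{l:dynkin} show that (d) implies (e). By the same lemmas, it remains to deduce from (a), or from (b), equality in~\eqref{eq:cs} on some $\cB(J)$.

Set $(P_u,P_u'):=(DF(u),L_u)$ in case (a), and $(P_u,P_u'):=(L_u,DF(u))$ in case (b). By the rank condition, there are $p^0$ with $|p^0|<r$ and a compact interval $J$ on which $h(t):=X_t(z^0)^\top p^0$ has no zero. As $u\to0$, $P_u^*p^0\to h$ uniformly. Hence, for small $\eta>0$, the pair $(u,p)=(\eta h\mathbf 1_J,p^0)$ satisfies
\[
\operatorname*{ess\,inf}_{t\in J}\big(\langle u(t),(P_u^*p)(t)\rangle-|u(t)|^2\big)>0.
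\]
This persists on a neighborhood $\mathcal O\times\mathcal P$ of that pair in $L^\infty(J)\times\R^d$, with $\mathcal O\subset\cB(J)$ and $|p|<r$ on $\mathcal P$.

Let $(u,p)\in\mathcal O\times\mathcal P$ with $\cM(u)$ and $\cN(u)$ invertible. Put
\[
W(t):=\frac{u(t)u(t)^\top}{\langle u(t),(P_u^*p)(t)\rangle}\ \text{ on }J,\qquad W:=0\ \text{ off }J.
\]
Then $0\preceq W\preceq\Id$, and $u$ solves~\eqref{eq:W}. Consider the weights $R_n:=(W+\Id/n)^{-1}$. Lemma~\ref{l:small} gives $u_n\to u$ with $R_nu_n=P_{u_n}^*p$. For large $n$, $\cM(u_n)$ and $\cN(u_n)$ are invertible. So $u_n$ is a regular minimizer in case (a), and a regular Gramian control in case (b). In both cases the hypothesis yields $P_{u_n}^*p\in\Ran(P_{u_n}')^*$.

The orthogonal projections onto these ranges converge, so $P_u^*p\in\Ran(P_u')^*$. As $\mathcal P$ is open and both ranges have dimension $d$, they coincide. Thus equality holds in~\eqref{eq:cs} on all of $\mathcal O$. It extends to the convex set $\cB(J)$ by analyticity along segments.
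\end{proof}

For autonomous systems, the drift is determined as well.

\begin{corollary}\label{c:aut}
Let $N$ and $B$ be time-independent. Then (a)--(e) hold iff, for some stratification of $\R^d$,
\[
N(x)=Ax+U_\xi(x),\qquad B(x)u=Y_{bu}(x),
\]
where $A$ is a derivation commuting with $\Delta$, $\xi\in\R^d$, and $b:\R^k\to\g_1$ is linear. In particular, the drift must be affine.
\end{corollary}

\noindent The proof is in Appendix~\ref{p:aut}.

In general, (a) cannot be reduced to $R=\Id$; see Section~\ref{ss:one}. For autonomous driftless systems, the following condition allows this reduction, up to a rotation of the inputs.

\smallskip\noindent\textbf{(H)} At some $\bar x\in\Omega$, $B$ has rank $k$, and there is a two-dimensional subspace $\Pi\subset\C^k$ such that, for each $a\in\Pi\setminus\{0\}$, the vectors $Be_j$ and $[Ba,Be_j]$, $1\le j\le k$, span $\C^d$.

\begin{theorem}\label{t:one}
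Let $N=0$, and let $B$ be time-independent and satisfy (H). Then~\eqref{eq:sys} is $\Id$-exact at every point of $\Omega$ iff $BB^\top=\hat B\hat B^\top$, where $\hat Bu=Y_{bu}$ for some stratification of $\R^d$ and some linear $b:\R^k\to\g_1$.

Condition (H) is automatic if $k\ge\max\{2,d-1\}$ and $B$ has rank $k$ at some point.
\end{theorem}

\noindent The proof is in Appendix~\ref{p:one}.

Carnot groups are the local models of driftless systems, so exactness has an approximate counterpart. A point is \emph{equiregular} if, for each $m$, the brackets of length at most $m$ span a space of constant dimension near it.

\begin{proposition}\label{p:asym}
Let $N=0$ and $R=\Id$. Let $B$ be time-independent, and let $x^0$ be an equiregular point at which $B$ has rank $k$. There are analytic coordinates centered at $x^0$, a stratification, and an open dense set $\Theta\subset\R^d$ with the following property. For $y\in\Theta$ and all small $\epsilon>0$, the system written in these coordinates has a Gramian control that reaches $\epsilon^\Delta y$ with at most $1+C_y\epsilon^2$ times the minimum energy.
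\end{proposition}

\noindent The proof is in Appendix~\ref{p:as}.

\section{Examples}\label{s:ex}

\subsection{Nonlinear systems that are exact for every weight}

The Engel algebra $[e_1,e_2]_\g=e_3$, $[e_1,e_3]_\g=e_4$ gives, in scalar coordinates,
\[
\begin{gathered}
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1,\\
\dot x_4=\tfrac12(x_1\dot x_3-x_3u_1).
\end{gathered}
\]
The first three equations are Brockett's integrator. Differentiating $u=B(x)^\top\lambda$ with $\lambda$ constant gives
\[
\dot u_1=-(\lambda_3+\lambda_4x_1)u_2,\qquad \dot u_2=(\lambda_3+\lambda_4x_1)u_1.
\]
This is the equation of Euler's elastica, in agreement with the maximum principle. An example with drift, covered by Corollary~\ref{c:aut}, is $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $\dot x_3=x_1u$.

\subsection{Recurrent network and pendulum}

The recurrent network of~\cite{tyc} is autonomous with non-affine drift, so it fails (a)--(e) by Corollary~\ref{c:aut}.

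Every stratification of $\R^2$ has step one. A planar system therefore satisfies (a)--(e) iff $X_t$ is independent of $z$. The pendulum of~\cite{tyc} has $N_t=(x_2,-a(t)\sin x_1-\gamma(t)x_2)^\top$ and $B_t=(0,b(t))^\top$ with $a,b>0$. At $t=\tau$, $\partial_t^2X_t=(\partial_t+[N_t,\cdot])^2B_t$, whose second component is $-ab\cos x_1$ plus a constant. So the pendulum fails (a)--(e) too.

\subsection{Unicycle kinematic model}

Consider $\dot x_1=v\cos\theta$, $\dot x_2=v\sin\theta$, $\dot\theta=\omega$ on $I=[0,1]$, with $R=\Id$. This structure is not locally isometric to the Heisenberg group~\cite{ab}. By Theorem~\ref{t:one}, no analytic chart makes it $\Id$-exact at all points of the chart.

The chart nevertheless has a large effect. Steer from $0$ to $(0,\epsilon^2,\kappa\epsilon)$, where $0<\kappa,\epsilon\le1$. In the original coordinates, a Gramian control has constant $\omega=\kappa\epsilon$. Then
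\[
\epsilon^2=\int_0^1v\sin\theta\,dt\le\|v\|\,\kappa\epsilon/\sqrt3 .
\]
On the other hand, one can turn by $\epsilon$, drive forward, turn back, reverse, and turn by $\kappa\epsilon$, with total length at most $6\epsilon$. Hence the Gramian control costs at least $1/(12\kappa^2)$ times the minimum, however small $\epsilon$ is.

Now use $z=(x_1,\theta,x_1\theta-2x_2)$, so that
\[
\begin{gathered}
\dot z_1=v\cos z_2,\qquad \dot z_2=\omega,\\
\dot z_3=z_1\omega+(z_2\cos z_2-2\sin z_2)v.
\end{gathered}
\]
With $\Delta=\operatorname{diag}(1,1,2)$, the rescaled system of Appendix~\ref{p:as} is analytic in $\epsilon^2$ and reduces to Brockett's integrator at $\epsilon=0$. The target is $\epsilon^\Delta(0,\kappa,-2)$, and here $\Theta$ is the complement of the $z_3$-axis~\cite{abb}. The proof in Appendix~\ref{p:as}, with parameter $\epsilon^2$, gives a Gramian control with energy ratio $1+O(\epsilon^4)$ for each fixed $\kappa$.

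\subsection{A system that is exact for one weight but not for all}\label{ss:one}

On $\Omega=\{x\in\R^2:x_1>0\}$, take $N=0$ and
\[
B_t(x)=x_1^{-1/2}(1,\sigma)^\top,\qquad \sigma:=(x_2+t)/x_1.
\]
Along every trajectory, $\dot\sigma=1/x_1$. Using $\sigma$ as time and $v:=x_1^{1/2}u$ as control, we get
\[
dx/d\sigma=(1,\sigma)^\top v,\qquad \textstyle\int u^2\,dt=\int v^2\,d\sigma .
\]
The change is inverted by $t=\sigma x_1-x_2$, and the endpoints fix the range of $\sigma$. A minimizer thus solves a linear minimum-energy problem under the open constraint $x_1>0$. Hence $v=\lambda_1+\lambda_2\sigma$, that is, $u=B_t(x)^\top\lambda$. Also, $\cN=\int(1,\sigma)^\top(1,\sigma)\,d\sigma$ is invertible. The system is therefore $\Id$-exact at every point. It is planar and $B_t$ depends on $x$, so it is not a Carnot system.

\section{CONCLUSIONS}\label{s:concl}

Among analytic, strongly accessible control-affine systems, the symmetric Gramian yields all regular minimizers for all weights precisely for the Carnot systems~\eqref{eq:rec}. For every other system in this class, some weight and target have a regular minimizer that the symmetric formula misses. The loss depends on the coordinates, and for the unicycle a quadratic change of variables turns an arbitrarily large energy ratio into one that tends to one.

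We have not classified the systems that are exact for a single weight. Section~\ref{ss:one} shows that they form a larger class, and we do not know whether (H) can be dropped from Theorem~\ref{t:one}.

\appendices
\section{Additional Proofs}

\subsection{Proofs of Lemmas~\ref{l:small} and~\ref{l:onto}}\label{p:prelim}

\begin{proof}[Proof of Lemma~\ref{l:small}]
Let $\Lambda$ bound the norm and the Lipschitz constant of $u\mapsto P_u$ on $\cB$. Choose $r$ with $4\Lambda r<\min\{1,\rho\}$. Then $u\mapsto WP_u^*p$ is a $\frac12$-contraction of $\cB$, continuous in $W$. This proves the first claim.

Suppose $Ru=DF(u)^*p$, where $R\succeq\frac12\Id$. If $w\in\cB$ and $F(w)=F(u)$, then $|DF(u)(w-u)|\le\frac\Lambda2\|w-u\|^2$. Hence
\[
\begin{aligned}
\cJ_R(w)-\cJ_R(u)&=\langle p,DF(u)(w-u)\rangle+\cJ_R(w-u)\\
&\ge\big(\tfrac14-\tfrac12\Lambda r\big)\|w-u\|^2\ge0.
\end{aligned}
\]
If $w\notin\cB$, then $\cJ_R(w)>\rho^2/4>\Lambda^2r^2\ge\cJ_R(u)$.
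\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:onto}]
Let $P_u$ be $DF(u)$ or $L_u$, restricted to $L^\infty(J)$, and let $n$ be its maximal rank on $\cB(J)$. By truncation and continuity, there are a final subinterval $J'$ of $J$, a control $u\in\cB(J)$ and $v_1,\dots,v_n\in L^\infty(J)$, all vanishing on $J'$, such that the $P_uv_l$ are independent.

Let $P_u=DF(u)$. For small $\sigma\in\R^n$, the endpoints $z$ of $u+\sum\sigma_lv_l$ form an $n$-dimensional submanifold. By maximality, its tangent space at $z$ is the range of the restricted differential. It therefore contains $X_t(z)e_j$ for $t\in J'$, and for all $t\in I$ by analyticity. The rank condition forces $n=d$.

Let $P_u=L_u$. For small $w\in L^\infty(J')$ we have $L_{u+w}v_l=L_uv_l$. By maximality, $z_{u+w}(T)-z^0=L_{u+w}(u+w)$ lies in the span of these $n$ vectors. The first case, applied on $J'$ from the point $z_u(T)$ with a small radius, shows that these endpoints fill an open set. So $n=d$ again.

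Join the two controls just found by a segment. Each of the two restricted Gram determinants is analytic on it and nonzero at an end. Both are thus nonzero at some point.
\end{proof}

\subsection{Proof of Lemma~\ref{l:word}}\label{p:word}

Choose $t_1<t_2<t_3<t_4$ in $J$. Let $u^*\in\cB([t_1,t_2])$ be given by Lemma~\ref{l:onto}, and put $z^*:=z_{u^*}(T)$. Consider $u=u^*+w$ with $w\in L^\infty([t_2,t_3])$ small. On $L^\infty([t_1,t_2])$,
\[
L_u=L_{u^*},\qquad DF(u)=M_u(T,t_2)DF(u^*).
\]
Both operators are therefore onto. Equality in~\eqref{eq:cs} gives $DF(u)=C_uL_u$ on $L^2$, for a unique invertible matrix $C_u$. The display shows that $C_u=M_u(T,t_2)K_*$, where $K_*:=C_{u^*}$.

For $t\ge t_3$ we have $M_u(T,t)=\Id$ and $z_u(t)=z_u(T)$. Comparing the integrands of $DF(u)$ and $C_uL_u$ gives
\[
X_t(z_u(T))=C_uX_t(z_u(T))
\]
for these $t$, hence for all $t\in I$ by analyticity. So, for any $V_m\in\cV$, the function
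\[
\varphi(z,C):=C^{-1}V_m(z)-V_m(z)
\]
vanishes at $(z_u(T),C_u)$.

Lift each field $V$ to $\tilde V(z,C):=(V(z),DV(z)C)$. Then $(z_u(T),C_u)$ is the endpoint of the lifted system driven by $w$ from $(z^*,K_*)$. Take $w=\sum_{l<m}\sigma_l\chi_le_{j_l}$, where the $\chi_l$ are indicators of successive disjoint subintervals of $[t_2,t_3]$. Applying $\partial_{\sigma_1}\cdots\partial_{\sigma_{m-1}}$ at $\sigma=0$ gives
\[
\int\prod_{l<m}\chi_l(s_l)\,(\tilde V_1\cdots\tilde V_{m-1}\varphi)(z^*,K_*)\,ds=0,
\]
where $V_l:=X_{s_l}e_{j_l}$. Shrinking the intervals shows that $(\tilde V_1\cdots\tilde V_{m-1}\varphi)(z^*,K_*)=0$ whenever $t_2<s_1<\dots<s_{m-1}<t_3$. By analyticity and multilinearity, this holds for all $V_1,\dots,V_{m-1}\in\cV$.

For any fields $V,V'$ one has $\tilde V(C^{-1}V')=C^{-1}[V,V']$. The identity just obtained is therefore~\eqref{eq:word}.\qed

\subsection{Proof of Corollary~\ref{c:aut}}\label{p:aut}

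Here $X_\tau=B$ and $\partial_tX_t=[N,X_t]$. Suppose $N$ and $B$ have the stated form. The maps $e^{tA}$ are graded automorphisms, so $Y_{e^{tA}v}(e^{tA}z)=e^{tA}Y_v(z)$. With Proposition~\ref{p:gram}, this gives $[N,Y_v]=-Y_{Av}$. Hence (e) holds with $b(t)=e^{(\tau-t)A}b$.

Conversely, assume (e). Then $B$ has the stated form. The space $\cV$ is finite-dimensional, so $[N,\cV]\subset\cV$. By Proposition~\ref{p:gram} and the Jacobi identity, $[N,E_q]$ commutes with $\cV$. If an analytic field $K(z)\xi(z)$ commutes with $\cV$, then $V\xi=0$ for all $V\in\cV$, so $\xi$ is constant by the rank condition. Thus $[N,E_q]=U_{\nu(q)}$, where $\nu$ is affine because $E_q$ is affine in $q$.

Evaluating at $z=q\in\Omega$ gives $K(q)N(q)=K(q)\nu(q)$. So $N=\nu$ is affine. Subtracting $U_\xi$ with $\xi=\Delta^{-1}\nu(0)$ leaves a linear field $Az$ that still normalizes $\cV$. For this field the same identity reads
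\[
K(q)Az-AK(q)(z-q)=K(z)Aq.
\]
Taking $q=0$ gives $A\Delta=\Delta A$. The terms bilinear in $(q,z)$ say that $A$ is a derivation.\qed

\subsection{Proof of Theorem~\ref{t:one}}\label{p:one}

We begin with the last assertion. For $k=d$ it is clear. For $k=d-1$, the rank condition gives a point near $x^0$ where $B$ has rank $k$ and some $[Ba,Ba']$ is not in $\Ran B$. Then $\Pi=\operatorname{span}_\C\{a,a'\}$ satisfies (H).

Suppose $BB^\top=\hat B\hat B^\top$. The rank of $\hat B$ is constant, hence equal to $k$. So $B=\hat BQ(x)$ with $Q(x)$ orthogonal and analytic. The feedback $\hat u=Q(x)u$ preserves trajectories, energy, regularity and $\cN$. It turns $u=B^\top\lambda$ into $\hat u=\hat B^\top\lambda$. Exactness now follows from~\eqref{eq:factor}.

Conversely, assume exactness at every point. Condition (H) is open, so it holds on a ball $\Omega'$ around $\bar x$. Let $H(x,p):=\frac12|B(x)^\top p|^2$.

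\emph{Step 1: an algebraic system.} Fix $x\in\Omega'$. The vectors $a\in\C^k$ for which the spanning property in (H) fails at $x$ form an algebraic cone. It meets $\Pi$ at most at $0$, so it has codimension at least two. Let $\Gamma\subset\C^d$ be the set of $\lambda$ such that $B(x)^\top\lambda$ is outside this cone. Since $B(x)^\top$ is onto, $\C^d\setminus\Gamma$ also has codimension at least two.

Take a small real $p\in\Gamma$, and let $(x(t),p(t))$ be the trajectory of $H$ from $(x,p)$. Its control $u=B(x(t))^\top p(t)=DF(u)^*p(T)$ is a minimizer, by Lemma~\ref{l:small} at the point $x$. It is also regular. Indeed, an adjoint solution that annihilates every $B(x(t))e_j$ annihilates $[Bu(t_0),Be_j](x)$ at $t_0$, and so is zero.

Exactness gives a constant $\lambda$ with $B(x(t))^\top p(t)=B(x(t))^\top\lambda$. This identity and its time derivative say that, along the trajectory and for all $j$,
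\begin{equation}\label{eq:alg}
\begin{gathered}
\langle p,Be_j\rangle=\langle\lambda,Be_j\rangle,\\
\langle p,[Ba,Be_j]\rangle=\langle\lambda,D(Be_j)\,Ba\rangle.
\end{gathered}
\end{equation}
Here $a:=B^\top\lambda$ is held constant when the bracket is computed.

\emph{Step 2: $p$ is linear in $\lambda$.} At the fixed point $x$, view~\eqref{eq:alg} as a linear system for $p$ with coefficients polynomial in $\lambda$. For $\lambda\in\Gamma$ it has rank $d$, so any solution is unique and is given locally by Cramer's rule. By Step~1, the solutions for real $\lambda\in\Gamma$ fill an open subset of $\R^d$. Smooth maps preserve null sets, so the system is solvable for a set of real $\lambda$ of positive measure.

The minors of order $d+1$ of the augmented matrix therefore vanish identically. The solution thus exists on all of $\Gamma$, where it is holomorphic and homogeneous of degree one. Holomorphic functions extend across analytic sets of codimension two, so the solution is entire, and hence linear. It is real and onto. Write its inverse as $\lambda=\bar K(x)^\top p$.

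Cramer's rule at $d$ fixed independent values of $\lambda$ shows that $\bar K$ is analytic on $\Omega'$. The first line of~\eqref{eq:alg} gives $\bar KB=B$. Since $\lambda$ was constant in Step~1, $\bar K(x)^\top p$ is a first integral of $H$.

\emph{Step 3: a Lie algebra of isometries.} By Step~2, the flows of the fields $\bar U_\xi:=\bar K\xi$ preserve $H$, so they are sub-Riemannian isometries. For $q\in\Omega'$, the field $\bar E_q(x):=\bar K(x)(x-q)$ satisfies
\begin{equation}\label{eq:three}
\tfrac{d}{dt}\langle p,\bar E_q\rangle=2H,\quad \bar E_q(q)=0,\quad D\bar E_q(q)B(q)=B(q),
\end{equation}
where the derivative is taken along trajectories of $H$.

These properties determine the germ of $\bar E_q$ at $q$. Indeed, the difference of two such fields generates isometries of a small open sub-Riemannian ball centered at $q$. They fix $q$, and their differentials are the identity on $\Ran B(q)$. An isometry of a connected equiregular manifold is determined by its value and its horizontal differential at one point~\cite[Corollary~1.8]{cld}. The ball is equiregular by (H), so the difference vanishes.

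Let $\psi$ be a short-time flow map of some $\bar U_\eta$, on a smaller ball. Isometries preserve~\eqref{eq:three}, so $\psi_*\bar E_q=\bar E_{\psi(q)}$, first as germs and then on the whole image by analyticity. For small $\xi$ we have $\bar U_\xi=\bar E_q-\bar E_{q+\xi}$, and therefore
\[
\psi_*\bar U_\xi=\bar U_{\psi(q+\xi)-\psi(q)}.
\]
Differentiating in the flow time shows that the $\bar U_\xi$ form a Lie algebra.

\emph{Step 4: the frame.} This algebra has dimension $d$ and spans $\R^d$ at each point. Near $\bar x$, it can thus be identified with the right-invariant fields of a Lie group. Let the columns of $\hat B$ be the left-invariant fields with $\hat B(\bar x)=B(\bar x)$. The tensors $BB^\top$ and $\hat B\hat B^\top$ are invariant under all $\bar U_\xi$ and agree at $\bar x$, so they agree nearby. In particular, $\bar K^{-1}\hat B=\hat B$.

Let $V$ be in the span of the columns of $\hat B$. The relations $[V,\bar U_\xi]=0$ read $V\bar K=DV\,\bar K$. Hence $V(\bar K^{-1}V')=\bar K^{-1}[V,V']$ for every field $V'$. Differentiating $\bar K^{-1}\hat B=\hat B$ repeatedly along such $V$ gives~\eqref{eq:word} at $\bar x$, with $K_*=\bar K(\bar x)$. By Lemma~\ref{l:dynkin}, $\hat Bu=Y_{bu}$ near $\bar x$. These fields are polynomial, and $BB^\top=\hat B\hat B^\top$ extends to $\Omega$ by analyticity.\qed

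\subsection{Proof of Proposition~\ref{p:asym}}\label{p:as}

In privileged coordinates at an equiregular point, the nilpotent approximation of $B$ is a left-invariant horizontal frame of a Carnot group of dimension $d$~\cite{bellaiche}. Compose these coordinates with the chart $\hat c$ of Remark~\ref{r:group}, which commutes with dilations. In the resulting coordinates,
\[
B^\epsilon(z):=\epsilon\,\epsilon^{-\Delta}B(\epsilon^\Delta z)
\]
extends analytically to $\epsilon=0$, and $B^0u=Y_{bu}$. A control $u$ steers $B^\epsilon$ from $0$ to $y$ iff $\epsilon u$ steers $B$ from $0$ to $\epsilon^\Delta y$. Since $\epsilon^\Delta$ is linear, Gramian controls correspond.

By Agrachev's theorem~\cite{agrachev}, \cite[Chapter~11]{abb}, there is an open dense set $\Theta$ of targets $y\ne0$ with the following properties for $B^0$. The minimizer $u_0$ is unique and regular, and the map from initial covectors to endpoints is a local diffeomorphism at its covector $p_0$.

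By the proof of Proposition~\ref{p:gram}, the normal extremal of $B^0$ with initial covector $p$ solves $\dot z=B^0(B^0)^\top\lambda$ with $\lambda=\Delta^\top p$. The implicit function theorem therefore applies to both $\dot z=B^\epsilon(B^\epsilon)^\top\lambda$ and the Hamiltonian system of $B^\epsilon$. It gives a Gramian control $u_\epsilon$ reaching $y$, and a unique normal extremal $\bar u_\epsilon$ reaching $y$ with covector near $p_0$. Both equal $u_0+O(\epsilon)$.

For small $\epsilon$, controls of bounded energy keep the trajectories of $B^\epsilon$ in a fixed compact set, so minimizers for the target $y$ exist. As $\epsilon\to0$, any weak limit of them steers $B^0$ to $y$ with norm at most $\lim\|u_\epsilon\|=\|u_0\|$. By uniqueness they converge to $u_0$, weakly and in norm. They are thus regular for small $\epsilon$, and their covectors tend to $p_0$. So the minimizer is $\bar u_\epsilon$.

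Finally, $\bar u_\epsilon$ is a critical point of its Lagrangian, whose second derivative is bounded uniformly in $\epsilon$ near $u_0$. Both controls reach $y$, so Taylor's formula gives
\[
\cJ_{\Id}(u_\epsilon)-\cJ_{\Id}(\bar u_\epsilon)=O(\|u_\epsilon-\bar u_\epsilon\|^2)=O(\epsilon^2).
\]
Since $\cJ_{\Id}(\bar u_\epsilon)\to\cJ_{\Id}(u_0)>0$, the claim follows.\qed

\end{document}
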